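# Sufficiency for Weak Minima under Nonregular Mixed Constraints, and a Characterization of Stable Quadratic Growth for a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** For problems of Bolza with measurable controls and mixed constraints whose control gradients may vanish or be dependent, we obtain second order sufficient conditions for a weak minimum with quadratic growth. Subject to a weighted Legendre–Clebsch condition, the multipliers may be unbounded or finitely additive and the costate may jump. This contains a theorem of Sánchez Licea. For a single mixed inequality, we give a condition on approximate multipliers that is necessary and sufficient, with no constraint qualification, for a stable form of quadratic growth. It also characterizes ordinary quadratic growth if Robinson's condition holds and the least eigenvalue of the control Hessian of the constraint stays away from zero near the nonregular points. Neither the eigenvalue assumption nor the restriction to one inequality can be dropped.

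**Keywords:** optimal control; nonregular mixed constraints; sufficiency; weak minima; quadratic growth

**MSC:** 49K15

## 1. Introduction

In this paper, we consider weak minima of problems of Bolza with a fixed initial point, a variable final point and mixed constraints $\varphi_\sigma(t,x,u)\le0$. Our starting point is Theorem 1 of Sánchez Licea [1], which requires neither continuity of the optimal control nor a rank condition on $\varphi_u$. It does require bounded multipliers, an absolutely continuous costate and piecewise constant active indices. It also imposes sign conditions on the control Hessian of the Hamiltonian and on the curvature of the end-point map. No converse is claimed in [1].

Conditions without a gap are known for *regular* constraints. Osmolovskii [2,3] assumes that the active control gradients are linearly independent, and Bonnans, Dupuis and Pfeiffer [4] impose an inward condition on the mixed constraints. These assumptions exclude *phase points*, where $\varphi=0$ and $\varphi_u=0$, although such points already occur for $x+u^2\le0$. At a phase point the costate may jump, and then the multipliers of [1] need not exist. The first order theory of this case goes back to Dubovitskii and Milyutin; see [5–8]. In particular, [5,7] are devoted to a single nonregular inequality. We know of no corresponding second order characterization.

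We prove two results.

- Theorem 1 is a sufficiency theorem for any number of constraints, with multipliers of Dubovitskii–Milyutin type satisfying a weighted Legendre–Clebsch condition. It contains Theorem 1 of [1] and strengthens its conclusion.
- Theorem 2 closes the gap for one inequality. Its condition is equivalent to stable quadratic growth, defined below, with no constraint qualification. Under Robinson's condition and a nondegeneracy assumption on $\varphi_{uu}$, both of which allow phase points, it is equivalent to ordinary quadratic growth.

The sufficiency proofs use normalized sequences, as in Hestenes [9] and [1], together with the quadratic augmentation of [10]. The violation function comes from Levitin, Milyutin and Osmolovskii [11]. Approximate multipliers appear in [11] and, at first order, in [5,8]. For the converse, we adapt the rank-one decomposition behind the S-lemma [12,13] so that all its atoms stay near the reference control. A constraint satisfied on average can then be satisfied pointwise, which makes the problem convex at each scale.

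Section 2 poses the problem and states Theorem 1. Section 3 contains Theorem 2, a nonparametric corollary and three examples. Section 4 collects four lemmas, and Sections 5 and 6 prove the theorems. Sections 7 and 8 discuss and summarize the results.

## 2. An Auxiliary Theorem

Let $\mathcal T=[t_1,t_2]$. A *process* is a triple $z=(x,u,a)\in AC(\mathcal T;\mathbf R^n)\times L^\infty(\mathcal T;\mathbf R^m)\times\mathbf R^s$ with $\dot x=f(t,x,u)$ a.e. and $x(t_1)=\xi_1$. We minimize
$$I(z)=\gamma(a)+\int\Gamma(t,x(t),u(t))\,dt$$
over the *admissible* processes, those with
$$x(t_2)=\Psi(a),\qquad \varphi_\sigma(t,x(t),u(t))\le0\quad(\text{a.e.},\ \sigma=1,\dots,q).$$
An equality is written as two inequalities. Integrals are over $\mathcal T$, and $*$ denotes transpose.

Fix an admissible $\hat z=(\hat x,\hat u,\hat a)$. Hats on the data denote evaluation along $\hat z$, primes denote derivatives in $(x,u)$ or in $a$, and $G''[\zeta]$ is the quadratic form of $G''$. We assume that $\gamma$ and $\Psi$ are $C^2$, and that each $G\in\{\Gamma,f,\varphi\}$ has the following properties:

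- $G$ is measurable in $t$ and twice differentiable in $(x,u)$;
- $\hat G$, $\hat G'$ and $\hat G''$ are essentially bounded;
- $G''(t,(\hat x(t),\hat u(t))+\zeta)\to\hat G''(t)$ as $\zeta\to0$, essentially uniformly in $t$.

These follow from the smoothness hypotheses of [1].

Set $\|z\|=|a|+\|(x,u)\|_\infty$ and $D(z)=|a-\hat a|^2+\|u-\hat u\|_2^2$. For $\rho\ge0$, define the violation function
$$V_\rho(z)=\max\Big\{I(z)-I(\hat z),\ |x(t_2)-\Psi(a)|,\ \max_\sigma\operatorname*{ess\,sup}_t\big[\varphi_\sigma(t,x,u)-\rho|u-\hat u|^2\big]\Big\}.$$
Each of the following properties is required for some $\rho,\epsilon>0$ and for $\|z-\hat z\|<\epsilon$.

- **(G0)** *Quadratic growth:* $I(z)\ge I(\hat z)+\rho D(z)$ for all admissible $z$.
- **(G1)** $V_0(z)\ge\rho D(z)$ for all processes $z$.
- **(G2)** *Stable quadratic growth:* $V_\rho(z)\ge\rho D(z)$ for all processes $z$.

Clearly (G2) ⇒ (G1) ⇒ (G0), and (G0) makes $\hat z$ a strict weak minimum. Under (G2), quadratic growth survives when the constraints are relaxed by a small multiple of $|x-\hat x|^2+|u-\hat u|^2$.

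Let $\lambda_0\ge0$, $\beta\in\mathbf R^n$, $\omega\in L^\infty(\mathcal T;\mathbf R^n)$ and $0\le\nu_\sigma\in L^1$, and let $\mu_\sigma$ be positive linear functionals on $L^\infty$. Put $|\nu|=\sum_\sigma\nu_\sigma$ and
$$\pi_\sigma(h)=\int\nu_\sigma h\,dt+\mu_\sigma(h),\qquad \mathcal H=\omega^*f-\lambda_0\Gamma-\nu^*\varphi,\qquad \mathcal B=\lambda_0\gamma+\beta^*\Psi .$$

- The tuple $\lambda=(\lambda_0,\beta,\omega,\nu,\mu)$ is a *multiplier* if
$$\int\omega^*(\dot y-\hat f_xy)\,dt=\beta^*y(t_2)-\lambda_0\int\hat\Gamma_xy\,dt-\sum_\sigma\pi_\sigma(\hat\varphi_{\sigma x}y)\tag{1}$$
for all $y\in AC$ with $y(t_1)=0$, and
$$\pi_\sigma(\hat\varphi_\sigma)=0,\qquad\hat{\mathcal B}'=0,\qquad\hat{\mathcal H}_u=0\ \text{a.e.},\qquad\sum_\sigma\mu_\sigma(\hat\varphi_{\sigma u}v)=0\quad(v\in L^\infty).\tag{2}$$
For $\mu=0$, identity (1) means $\dot\omega=-\hat{\mathcal H}_x^*$ and $\omega(t_2)=\beta$. In general, $\omega$ may jump.

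- For $N\ge1$ and $\zeta=(y,v)$, let
$$\Omega_N(t;\zeta)=-\tfrac12\hat{\mathcal H}''[\zeta]+N\sum_\sigma\nu_\sigma(\hat\varphi_\sigma'\zeta)^2,\qquad S_N(\zeta)=\sum_\sigma\mu_\sigma\Big(\tfrac12\hat\varphi_\sigma''[\zeta]+N(\hat\varphi_\sigma'\zeta)^2\Big),$$
where the argument of $S_N$ is a bounded function.

- A multiplier $\lambda$ and a number $N$ form a *Legendre pair* if
$$\Omega_N(t;0,v)\ge\Big(\frac{|\nu(t)|}N-1\Big)^{+}|v|^2\ \ (\text{a.e.},\ v\in\mathbf R^m),\qquad S_N(0,v)\ge\frac1N\sum_\sigma\mu_\sigma(|v|^2)\ \ (v\in L^\infty).\tag{3}$$
The pair is *strict* if also $\Omega_N(t;0,v)\ge N^{-1}(1+|\nu(t)|)|v|^2$.

- The *second variation* at $w=(y,v,\alpha)$ is
$$J''_{\lambda,N}(w)=\hat{\mathcal B}''[\alpha]+2\int\Omega_N(t;y,v)\,dt+2\inf_{\tilde v\in L^\infty}S_N(y,\tilde v),$$
with the value $+\infty$ if $\int|\nu||v|^2dt=\infty$.

- The *critical cone* $Y$ consists of all $w\in AC\times L^2\times\mathbf R^s$ with
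$$\dot y=\hat f'(y,v),\quad y(t_1)=0,\quad y(t_2)=\hat\Psi'\alpha,\quad\hat\gamma'\alpha+\int\hat\Gamma'(y,v)\,dt\le0,$$
and $\hat\varphi_\sigma'(y,v)\le0$ a.e. on $\{\hat\varphi_\sigma=0\}$.

**Theorem 1.** *Suppose that for every $w\in Y\setminus\{0\}$ there is a Legendre pair with $J''_{\lambda,N}(w)>0$.*

*(a) If a strict Legendre pair exists, then (G2) holds.*

*(b) Let $\mathcal Z$ be a class of admissible processes. Suppose that some Legendre pair has $\mu=0$ and $\nu\in L^\infty$, and let $E$ be the Weierstrass function of its $-\mathcal H$. If there is $\delta>0$ with*
$$\int E(t,x,\hat u,u)\,dt\ge\delta\|u-\hat u\|_2^2$$
*for all $z\in\mathcal Z$ near $\hat z$, then (G0) holds within $\mathcal Z$.*

To recover Theorem 1 of [1], let $\mathcal Z$ be its admissible class. Take $\lambda_0=1$ and $\mu=0$, and split each equality multiplier into its positive and negative parts. Its hypothesis (iii) gives (3) for large $N$, and its hypotheses (ii) and (iv) give $J''_{\lambda,N}>0$. Its hypothesis (v) gives the inequality in (b), because $(1+c^2)^{1/2}-1\ge c^2/3$ for $|c|\le1$. Thus piecewise constancy of the active indices is unnecessary, and the minimum of two terms in the conclusion of [1] can be replaced by their sum.

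## 3. The Principal Result

We now let the multiplier depend on the size of the variation. A *trial multiplier* is a triple $\lambda=(\lambda_0,\omega,\nu)$ with $\lambda_0\ge0$, $\omega\in AC$, $0\le\nu_\sigma\in L^\infty$ and
$$\lambda_0+|\omega(t_2)|+\int|\nu|\,dt\le1.$$
We keep the notation above, with $\beta=\omega(t_2)$ and $\mu=0$. As in [1], put $\mathcal F=-\mathcal H-\dot\omega^*x$. The residual in the adjoint and transversality conditions is
$$r(\lambda)=\|\hat{\mathcal F}_x\|_1+|\hat{\mathcal B}'|.$$
Define
$$\Pi_N(t;y,v)=\nu^*\hat\varphi+\hat{\mathcal F}'(y,v)+\Omega_N(t;y,v)-\frac{1+|\nu|}{N}|v|^2,$$
$$\mathcal J_N(\lambda;y,\alpha)=\hat{\mathcal B}'\alpha+\tfrac12\hat{\mathcal B}''[\alpha]-\frac{|\alpha|^2}N+\int\min_{|v|\le1/N}\Pi_N(t;y(t),v)\,dt .$$
The integrand is the minimum of a quadratic polynomial over a ball of $\mathbf R^m$. Only the data and their first two derivatives along $\hat z$ enter. Our second order condition is the following.

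**(S)** For every $(y,v,\alpha)\in Y$, including $0$, there are $N\ge1$ and trial multipliers $\lambda_\tau$, defined for small $\tau>0$, such that
$$r(\lambda_\tau)=O(\tau),\qquad\liminf_{\tau\downarrow0}\tau^{-2}\mathcal J_N(\lambda_\tau;\tau y,\tau\alpha)\ge0 .$$

The usual strict inequality is built into the subtracted terms with coefficient $1/N$. For $q=1$, we also consider two assumptions.

**(N)** There is $\kappa>0$ such that the least eigenvalue of $\hat\varphi_{uu}(t)$ has absolute value at least $\kappa$ for a.e. $t$ with $|\hat\varphi(t)|<\kappa$ and $|\hat\varphi_u(t)|<\kappa$.

**(R)** Let $y_v$ solve $\dot y=\hat f'(y,v)$, $y(t_1)=0$. The map $(v,\alpha)\mapsto y_v(t_2)-\hat\Psi'\alpha$ takes $L^\infty\times\mathbf R^s$ onto $\mathbf R^n$, and its kernel contains a pair with $\operatorname{ess\,sup}[\hat\varphi+\hat\varphi'(y_v,v)]<0$.

Assumption (N) is automatic for a regular constraint, and it does not restrict the set of times at which phase points occur. Assumption (R) is Robinson's condition.

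**Theorem 2.** *(a) For any $q$, condition (S) implies (G2).*

*(b) For $q=1$, condition (S) is equivalent to (G2). When they hold, a strict Legendre pair exists.*

*(c) For $q=1$, condition (S) is equivalent to (G1) under (N), and to (G0) under (N) and (R).*

Consider now the nonparametric problem, with end cost $\ell(x(t_2))$ and condition $x(t_2)\in B$. Suppose that $\ell$ is $C^2$ and that $B$ is a $C^2$ submanifold near $\hat x(t_2)$. Let $\Psi$ be a local parametrization of $B$ and put $\gamma=\ell\circ\Psi$.

**Corollary 1.** *Let $q=1$ and assume (N) and (R). Then (S) holds if and only if, for some $\rho>0$, the cost increases by at least $\rho\|u-\hat u\|_2^2$ at every admissible pair in some $L^\infty$ neighborhood of $(\hat x,\hat u)$.*

**Proof.** Nearby admissible pairs correspond to nearby admissible processes through $a=\Psi^{-1}(x(t_2))$. Gronwall's inequality gives $|a-\hat a|=O(\|u-\hat u\|_2)$, so the stated growth is (G0). □

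In the examples, $\hat z=0$, $\xi_1=0$, $\gamma=0$ and $\Psi(a)=a$.

**Example 1.** *Let $\mathcal T=[-1,1]$, $\dot x_1=x_2$, $\dot x_2=u$ and $b\ge1$. Subject to $x_1+u^2-t^2\le0$, minimize*
$$I=\tfrac12\|u\|_2^2-\int_{-1}^0(x_2+bx_2u)\,dt=\tfrac12\|u\|_2^2-x_1(0)-\tfrac b2x_2(0)^2 .$$

There is a phase point at $t=0$. Assumption (N) holds, and (R) holds with $v\equiv-1$. Relations (1) and (2) say that $\nu=0$, $\beta=0$, $\omega=(-\lambda_0\mathbf 1_{t<0},0)$ and $\mu(h)=\lambda_0h(0)$ for continuous $h$. Thus the multipliers required in [1] do not exist. For $\lambda_0>0$ and large $N$ we obtain strict Legendre pairs, and
$$J''_{\lambda,N}(w)=\lambda_0\{\|v\|_2^2-by_2(0)^2+2Ny_1(0)^2\}.$$
The Cauchy–Schwarz inequality against $v_0=(4+6t)\mathbf 1_{t<0}$ gives
$$\|v\|_2^2\ge(2y_2(0)-3y_1(0))^2,\tag{4}$$
with equality at $v_0$, for which $y(0)=(0,1)$. Hence Theorem 1 applies exactly when $b<4$.

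The true threshold is $9/2$. For an admissible process near $0$, put $p=x_2(0)$ and $c=-x_1(0)-p^2/4$. The inequality $x_1(t)\le t^2$ at $t=p/2$ gives $c\ge-o(\|u\|_2^2)$. By (4), $4p^2\le\|u\|_2^2+o(1)(|c|+\|u\|_2^2)$. Therefore
$$I=c+\tfrac12\|u\|_2^2-\tfrac{2b-1}4p^2\ge\big(\tfrac{9-2b}{16}-o(1)\big)\|u\|_2^2 .$$

Conversely, take bounded $v,\tilde v$ vanishing on some interval $[-\delta,1]$, with $y_v(0)=(0,1)$, $y_{\tilde v}(0)=(-1/4,0)$ and $\|v\|_2^2$ close to $4$. For small $\tau$, the control $\tau v+\tau^2\tilde v$ is admissible, since $\varphi=-(t-\tau/2)^2$ on $[-\delta,1]$. The limit of $I/\tau^2$ is arbitrarily close to $(9-2b)/4$.

So (G0), and with it (S), holds exactly when $b<9/2$. For $4\le b<9/2$, the fixed multipliers of Theorem 1 do not detect the minimum.

**Example 2.** *Let $\mathcal T=[-1,1]$, $\dot x=u$ and $I=\frac12\|u\|_2^2-x(0)$. Compare the constraints $x-t^2\le0$ and $x-t^2-u^4\le0$.*

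Both satisfy (R), and they agree to third order along $\hat z$. The first gives $I\ge\frac12\|u\|_2^2$. The second admits the control equal to $h$ on $[-h^3,0]$, to $-h$ on $(0,h^3]$ and to $0$ elsewhere. Its cost is $h^5-h^4<0$ for $0<h<1$. Hence, without (N), no second order condition characterizes (G0).

**Example 3.** *Let $\mathcal T=[0,1]$, $f=0$, $\Gamma=u_1^2+4u_1u_2+u_2^2$ and $\varphi=(-u_1,-u_2)$.*

If $\|z\|<1$ and $V_\rho<\rho D$, then $I\ge(1-9\rho)D$. So (G2) holds with $\rho=1/10$. Put $\varepsilon=1/(14N^2)$. Test $\Pi_N(t;0,v)$ with $v=\pm(\varepsilon,-\varepsilon)$ where $|\nu|\le N^{-2}$, and with $v=(\varepsilon,\varepsilon)$ elsewhere. This gives $\mathcal J_N(\lambda;0,0)\le-\varepsilon^2/N$ for every trial multiplier. Thus (S) fails, and Theorem 2(b) does not extend to $q=2$.

## 4. Supplementary Lemmas

Constants $C$ depend only on the data and $\hat z$. The symbols $O$ and $o$ are essentially uniform in $t$.

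Call a sequence of processes $z_k$ *violating* if $\|z_k-\hat z\|\to0$ and $V_{\rho_k}(z_k)<\rho_kD(z_k)$ for some $\rho_k\downarrow0$. Such a sequence exists if (G2) fails, and it can be taken in $\mathcal Z$ if (G0) fails within $\mathcal Z$. Put
$$\tau_k=D(z_k)^{1/2}>0,\qquad(y_k,v_k,\alpha_k)=(z_k-\hat z)/\tau_k,\qquad\zeta_k=(y_k,v_k).$$
For a multiplier or trial multiplier, put $W_k=1+\sum_\sigma\pi_\sigma(|v_k|^2)$ and
$$\mathcal L_k=\lambda_0[I(z_k)-I(\hat z)]+\beta^*[\Psi(a_k)-x_k(t_2)]+\sum_\sigma\pi_\sigma\big(\varphi_\sigma(\cdot,x_k,u_k)+N\tau_k^2(\hat\varphi_\sigma'\zeta_k)^2\big).$$

**Lemma 1.** *Along a subsequence, $y_k\to y$ uniformly, $v_k\rightharpoonup v$ in $L^2$ and $\alpha_k\to\alpha$, with $(y,v,\alpha)\in Y$. For fixed $N$, uniformly for bounded $(\lambda_0,\beta,\pi)$,*
$$\mathcal L_k\le o(1)\Big[\tau_k^2W_k+\sum_\sigma\pi_\sigma(|\hat\varphi_\sigma|)\Big].\tag{5}$$

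**Proof.** Since $|\dot y_k|\le C|\zeta_k|$, the sequence $y_k$ is bounded in $W^{1,2}$. This gives the convergence. By Taylor's formula, $(y_k,v_k,\alpha_k)$ satisfies the relations defining $Y$ up to errors $O(\tau_k)$, measured in $L^1$ for the pointwise relations. Hence the limit lies in $Y$.

Write $\phi=\varphi_\sigma(t,x_k,u_k)$ and $g=\tau_k\hat\varphi_\sigma'\zeta_k$. Then $g\to0$ uniformly and $|g|\le|\phi|+|\hat\varphi_\sigma|+C\tau_k^2(1+|v_k|^2)$. Once $N|g|\le1$, we have
$$\phi+N|g||\phi|\le2\phi^+\le2\rho_k\tau_k^2(1+|v_k|^2).$$
Consequently, $\phi+Ng^2\le o(1)[|\hat\varphi_\sigma|+\tau_k^2(1+|v_k|^2)]$. Applying $\pi_\sigma$ and adding the first two terms of $\mathcal L_k$, which are at most $o(\tau_k^2)$, gives (5). □

A *relaxed process* has control $\hat u+\mathbf v$, where the random vector $\mathbf v(t)$ takes finitely many bounded measurable values $v_j(t)$ with measurable probabilities $\theta_j(t)$. The dynamics, $I$ and $D$ are defined by taking the expectation $\mathbb E$ at each time. In $V_\rho$, the constraint term is maximized over all $j$. The *size* of the process is $|a-\hat a|+\max_j\|v_j\|_\infty$. For small size, the state exists and $\|x-\hat x\|_\infty\le CD^{1/2}$.

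**Lemma 2.** *Each of (G1) and (G2) extends, with the same $\rho$, to relaxed processes of small size.*

**Proof.** We use the usual chattering argument. Choose measurable partitions $(A_j^k)_j$ of $\mathcal T$ with $\mathbf 1_{A_j^k}\to\theta_j$ weakly* in $L^\infty$. By Gronwall's inequality, the states of the controls $\hat u+\sum_j\mathbf 1_{A_j^k}v_j$ converge uniformly to the relaxed state. The values of $I$ and $D$ converge as well. Since $\varphi$ is Lipschitz in $x$, the upper limit of the violation is at most its relaxed value. □

**Lemma 3.** *Let $b\in\mathbf R$, $c\ne0$ and $h\ge0$. There is a random number $\varsigma$ with at most two values such that*
$$\mathbb E\varsigma=0,\qquad\mathbb E\varsigma^2=h,\qquad b\varsigma+c(\varsigma^2-h)=0,\qquad|\varsigma|\le\sqrt h+|b/c| .$$

**Proof.** If $h=0$, take $\varsigma=0$. Otherwise the roots of the equation have product $-h<0$ and satisfy the stated bound. Weight them so that the mean is zero. The expectation of the equation then gives $\mathbb E\varsigma^2=h$. □

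Let $v\in\mathbf R^m$, let $X\succeq vv^*$ be symmetric, and let $p(e)$ be a quadratic polynomial. We write $\langle p\rangle$ for the expectation of $p$ under any law with mean $v$ and second moment matrix $X$.

**Lemma 4.** *Let $q=1$, $0<\eta\le1\le N$, $|y|\le1/N$ and $\operatorname{tr}X\le N^{-2}$. Fix $t$ and $c_0\in\mathbf R$, and suppose that $\langle p\rangle\le0$ for*
$$p(e)=c_0+\hat\varphi_ue+\tfrac12\hat\varphi''[(y,e)]+N(\hat\varphi'(y,e))^2-\eta|e|^2 .$$
*Then there is a random vector $\mathbf v$ with at most $2^{m+1}$ values such that $\mathbb E\mathbf v=v$, $\mathbb E\mathbf v\mathbf v^*=X$, and every value satisfies*
$$p(\mathbf v)\le2\eta|\mathbf v|^2,\qquad|\mathbf v|\le\frac C{\eta\sqrt N}.$$
*The values and probabilities can be chosen measurably in the data.*

**Proof.** Let $A$ be the symmetric matrix of the quadratic part of $p$, and let $\Sigma=X-vv^*$. Then $p(v)+\operatorname{tr}(A\Sigma)\le0$. Take an orthonormal eigenbasis $(e_i)$ of $\Sigma^{1/2}A\Sigma^{1/2}$ and set $e=\Sigma^{1/2}\sum_i\pm e_i$, with independent fair signs. Then $\mathbb Eee^*=\Sigma$. For every choice of signs,
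$$e^*Ae=\operatorname{tr}(A\Sigma),\qquad|e|\le\sqrt m/N .$$

Fix the signs. If $e=0$, then $p(v)\le0$, and we take $\mathbf v=v$. Suppose $e\neq0$. Put $\tilde p=p$ if $|e^*Ae|\ge\eta|e|^2$, and $\tilde p=p-2\eta|\cdot|^2$ otherwise. In both cases
$$\tilde p(v+\varsigma e)=c_1+b\varsigma+c\varsigma^2,\qquad c_1+c\le0,\qquad|c|\ge\eta|e|^2 .$$
Take $\varsigma$ from Lemma 3 with $h=1$ and put $\mathbf v=v+\varsigma e$. Then $\tilde p(\mathbf v)=c_1+c\le0$. Averaging over $\varsigma$ and then over the signs gives the required moments.

It remains to bound $\mathbf v$. With $g=|\hat\varphi_ue|/|e|$, the bounds $|y|,|v|\le1/N$ give
$$|b|\le C(g+1/N)|e|,\qquad|c|\ge\max\{\eta,\,Ng^2-C\}|e|^2 .$$
The second bound implies $|c|\ge\eta(1+Ng^2)|e|^2/C$. Therefore
$$|\varsigma e|\le|e|+\frac{C(g+1/N)}{\eta(1+Ng^2)}\le\frac C{\eta\sqrt N}.$$
An eigenbasis can be selected measurably, and the other steps are Borel formulas. □

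## 5. Proof of Theorem 1

Suppose that the conclusion is false. Take a violating sequence, in $\mathcal Z$ for part (b), and its limit $w=(y,v,\alpha)\in Y$ from Lemma 1. Fix any Legendre pair.

Expand $\mathcal L_k$ to second order and apply (1) to $x_k-\hat x$. The constant and linear terms vanish by (2), and we obtain
$$\tau_k^{-2}\mathcal L_k=\tfrac12\hat{\mathcal B}''[\alpha_k]+\int\Omega_N(t;\zeta_k)\,dt+S_N(\zeta_k)+o(1)W_k .$$
Replacing $(y_k,\alpha_k)$ by $(y,\alpha)$ changes the right side by $o(1)W_k$. Since $\pi_\sigma(|\hat\varphi_\sigma|)=0$, inequality (5) yields
$$\tfrac12\hat{\mathcal B}''[\alpha]+\int\Omega_N(t;y,v_k)\,dt+S_N(y,v_k)\le o(1)W_k.\tag{6}$$

By (3) and the Cauchy–Schwarz inequality, the left side is at least $W_k/N-O(W_k^{1/2})$. Hence $W_k$ is bounded, and $v_k\rightharpoonup v$ in $L^2((1+|\nu|)dt)$. On this space, $v\mapsto\int\Omega_N(t;y,v)\,dt$ is continuous and, by (3), convex. It is therefore weakly lower semicontinuous. Bounding $S_N(y,v_k)$ below by its infimum, we get $J''_{\lambda,N}(w)\le0$.

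This holds for every Legendre pair, so $w=0$. Hence $\|v_k\|_2\to1$, and (6) and (3) give
$$\limsup_k\int\Omega_N(t;0,v_k)\,dt\le0\tag{7}$$
for every Legendre pair. A strict pair contradicts (7), which proves (a).

For the pair in (b), Taylor's formula and (7) give
$$\tau_k^{-2}\int E(t,x_k,\hat u,u_k)\,dt=-\tfrac12\int\hat{\mathcal H}_{uu}[v_k]\,dt+o(1)\le o(1).$$
The left side is at least $\delta\|v_k\|_2^2$, which tends to $\delta$. This contradiction proves (b). □

## 6. Proof of Theorem 2

Part (a) is Lemma 5. Part (b) then follows from Lemmas 6–8, and part (c) from Lemma 9. We shall use the Gronwall estimate
$$\|\omega\|_\infty\le C(1+\|\hat{\mathcal F}_x\|_1),\tag{8}$$
which holds for every trial multiplier.

**Lemma 5.** *Condition (S) implies (G2).*

**Proof.** Otherwise, take a violating sequence with limit $(y,v,\alpha)\in Y$. Use the number $N$ and the trial multipliers $\lambda_{\tau_k}$ given by (S), and write $\mathcal J^k=\mathcal J_N(\lambda_{\tau_k};\tau_ky,\tau_k\alpha)$.

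Testing the minimum with $0$ gives $\mathcal J^k\le\int\nu^*\hat\varphi\,dt+O(\tau_k^2)$. By (S), it follows that $\sum_\sigma\pi_\sigma(|\hat\varphi_\sigma|)=O(\tau_k^2)$. So (5) gives $\mathcal L_k\le o(1)\tau_k^2W_k$.

Integration by parts shows that
$$\mathcal L_k=\mathcal B(a_k)-\hat{\mathcal B}+\int\Big\{\nu^*\hat\varphi+\mathcal F(t,x_k,u_k)-\hat{\mathcal F}+N\tau_k^2\sum_\sigma\nu_\sigma(\hat\varphi_\sigma'\zeta_k)^2\Big\}dt .$$
Expand to second order and replace $(y_k,\alpha_k)$ by $(y,\alpha)$. The linear terms change by $r(\lambda_{\tau_k})\,o(\tau_k)=o(\tau_k^2)$. By (8), all other errors are $o(1)\tau_k^2W_k$. Since $|\tau_kv_k|\le1/N$ for large $k$,
$$\mathcal L_k\ge\mathcal J^k+\frac{\tau_k^2}N\Big(|\alpha|^2+\int(1+|\nu|)|v_k|^2dt\Big)-o(1)\tau_k^2W_k .$$
The bracket equals $W_k+o(1)$. Thus $\mathcal J^k\le-\tau_k^2/(2N)$ for large $k$, contrary to (S). □

In Lemmas 6–8, let $q=1$ and let (G2) hold with constant $\rho$. Lemma 6 will fix constants $\eta\in(0,1]$, $M>0$ and $N\ge1/\eta$. Let $0<\tau\le1/N$, and take a continuous function $y_0$ and a vector $\alpha_0$ with $\|y_0\|_\infty,|\alpha_0|\le\tau$.

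Let $\mathcal M$ be the set of triples $Z=(v,X,\alpha)$, with $v$ and $X$ measurable, such that
$$X(t)\succeq v(t)v(t)^*,\qquad\operatorname{tr}X(t)\le N^{-2},\qquad|\alpha|\le\tau .$$
This set is convex and weakly compact in $L^2\times L^2\times\mathbf R^s$. For $G\in\{\Gamma,f,\varphi\}$, put
$$G^Z(t,e)=\hat G_xy^Z+\hat G_ue+\tfrac12\hat G''[(y_0,e)],$$
where $y^Z$ solves the linear equation $\dot y^Z=\langle f^Z\rangle$, $y^Z(t_1)=0$. Define also
$$I^Z=\hat\gamma'\alpha+\tfrac12\hat\gamma''[\alpha_0]+\int\langle\Gamma^Z\rangle dt,\qquad\Psi^Z=\hat\Psi'\alpha+\tfrac12\hat\Psi''[\alpha_0]-y^Z(t_2),$$
$$p^Z(t,e)=\hat\varphi+\varphi^Z(t,e)+N(\hat\varphi'(y_0,e))^2-\eta|e|^2 .$$
The quantities $y^Z$, $I^Z$, $\Psi^Z$ and $\langle p^Z\rangle$ are affine in $Z$. Finally, let
$$U^Z=\max\{I^Z,\,|\Psi^Z|,\,\operatorname{ess\,sup}\langle p^Z\rangle\},\qquad d^2=\|y^Z-y_0\|_\infty^2+|\alpha-\alpha_0|^2 .$$

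**Lemma 6.** *The constants $\eta,M,N$ can be chosen, independently of $\tau,y_0,\alpha_0$, so that*
$$U^Z\ge\eta\Big(|\alpha_0|^2+\int\operatorname{tr}X\,dt\Big)-Md^2\qquad(Z\in\mathcal M).\tag{9}$$

**Proof.** Apply Lemma 4 to $p^Z-U^Z$ at a.e. $t$. With $a=\hat a+\alpha$, this gives a relaxed process $z$ of size at most $C/(\eta\sqrt N)$, for which
$$D=D(z)=|\alpha|^2+\int\operatorname{tr}X\,dt\le C/N^2 .$$
Put $\xi=x-\hat x$ and $\chi=\|\xi-y_0\|_\infty$. Then $\|\xi\|_\infty\le CD^{1/2}$ and $\chi\le C/N$.

Given $\eta$, take $N$ so large that Lemma 2 applies and that, at this size, the second derivatives differ from their reference values by at most $\eta$. Taylor's formula and Young's inequality give
$$\big|G(t,x,\hat u+\mathbf v)-\hat G-G^Z(t,\mathbf v)-\hat G_x(\xi-y^Z)\big|\le C\eta(D+|\mathbf v|^2)+C\chi^2/\eta.\tag{10}$$
For $G=f$, Gronwall's inequality yields $\|\xi-y^Z\|_\infty\le C\eta D+C\chi^2/\eta$. Hence $\chi\le d+C\eta D+C\chi^2/\eta$. For large $N$, the last term is at most $\chi/2$, so $\chi\le2d+C\eta D$. It follows that
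$$\|\xi-y^Z\|_\infty+\chi^2/\eta\le C(\eta D+d^2/\eta).$$

Use this in (10) for $\Gamma$ and $\varphi$, and expand $\gamma$ and $\Psi$ in the same way. Since $\hat\varphi+\varphi^Z(t,\mathbf v)\le U^Z+3\eta|\mathbf v|^2$ by Lemma 4, we obtain
$$V_{C_0\eta}(z)\le U^Z+C_0(\eta D+d^2/\eta),$$
with $C_0$ independent of $\eta$ and $N$. Choose $\eta$ so that $(C_0+2)\eta\le\rho$. By Lemma 2, the left side is at least $\rho D$. Thus $U^Z\ge2\eta D-C_0d^2/\eta$. As $|\alpha_0|^2\le2|\alpha|^2+2d^2$, inequality (9) holds with $M=2+C_0/\eta$. □

**Lemma 7.** *There is a trial multiplier with $r(\lambda)\le C_1\tau$ and $\mathcal J_N(\lambda;y_0,\alpha_0)\ge-\tau^3$, where $C_1$ is independent of $\tau,y_0,\alpha_0$. Consequently, (S) holds.*

**Proof.** Let $\mathcal K$ be the convex set of $(\lambda_0,\beta,\nu,h)$ with $\lambda_0\ge0$, $0\le\nu\in L^\infty$, $\lambda_0+|\beta|+\|\nu\|_1\le1$ and $h\in L^\infty(\mathcal T;\mathbf R^n)$. On $\mathcal M\times\mathcal K$, define
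$$\begin{aligned}\Phi={}&\lambda_0I^Z+\beta^*\Psi^Z+\int\nu\langle p^Z\rangle dt-\eta\Big(|\alpha_0|^2+\int\operatorname{tr}X\,dt\Big)\\&+M|\alpha-\alpha_0|^2+\int h^*(y^Z-y_0)\,dt-\frac{\|h\|_1^2}{4M}.\end{aligned}$$
The supremum over $\mathcal K$ of the first three terms is $U^Z$, and that of the last two is $M\|y^Z-y_0\|_\infty^2$. So (9) says that $\sup_{\mathcal K}\Phi\ge0$ for every $Z$.

Fan's minimax theorem [14] gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. It applies to $\Phi$. Hence some element of $\mathcal K$ satisfies $\Phi\ge-\tau^3$ on all of $\mathcal M$.

Define $\omega$ by the linear equation $\hat{\mathcal F}_x=-h^*$ with $\omega(t_2)=\beta$. Then $\lambda=(\lambda_0,\omega,\nu)$ is a trial multiplier. Substitute
$$\beta^*y^Z(t_2)=\int\{\dot\omega^*y^Z+\omega^*\langle f^Z\rangle\}dt$$
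into $\Phi$. All terms in $y^Z$ cancel. Since $\eta\ge1/N$, we get, for every $Z\in\mathcal M$,
$$\frac{\|h\|_1^2}{4M}-\tau^3\le\hat{\mathcal B}'\alpha+\tfrac12\hat{\mathcal B}''[\alpha_0]-\frac{|\alpha_0|^2}N+M|\alpha-\alpha_0|^2+\int\langle\Pi_N(t;y_0,\cdot)\rangle dt.\tag{11}$$

First take $v=0$, $X=0$, and $\alpha$ with $\hat{\mathcal B}'\alpha=-\tau|\hat{\mathcal B}'|$. By (8) and $\nu\hat\varphi\le0$,
$$\tau|\hat{\mathcal B}'|+\frac{\|h\|_1^2}{4M}\le C_2(\tau^2+\tau\|h\|_1),$$
where $C_2$ depends only on the data, $M$ and $N$. Hence $r(\lambda)\le C_1\tau$.

Next take $\alpha=\alpha_0$, a measurable minimizer $v(t)$ of $\Pi_N(t;y_0(t),\cdot)$ on $|v|\le1/N$, and $X=vv^*$. Then (11) gives $\mathcal J_N(\lambda;y_0,\alpha_0)\ge-\tau^3$.

To obtain (S) for $(y,v,\alpha)\in Y$, apply this result to $(y_0,\alpha_0)=(\tau y,\tau\alpha)$, with $(1+\|y\|_\infty+|\alpha|)\tau$ in place of the bound $\tau$. □

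**Lemma 8.** *A strict Legendre pair exists.*

**Proof.** Apply Lemma 7 with $y_0=0$ and $\alpha_0=0$. By (8), the resulting tuples $(\lambda_0,\beta,\omega,\nu)$ are bounded in $\mathbf R\times\mathbf R^n\times L^\infty\times(L^\infty)^*$. Let $(\lambda_0,\beta,\omega,\pi)$ be a weak* cluster point as $\tau\downarrow0$. Since the residuals tend to zero, (1) holds and $\hat{\mathcal B}'=0$.

Put $K=\lambda_0\Gamma-\omega^*f$. For $\|v\|_\infty\le1/N$, the inequalities $\int\Pi_N(t;0,v)\,dt\ge-\tau^3$ pass to the limit:
$$\int\Big\{\hat K_uv+\tfrac12\hat K_{uu}[v]-\frac{|v|^2}N\Big\}dt+\pi\Big(\hat\varphi+\hat\varphi_uv+\tfrac12\hat\varphi_{uu}[v]+N(\hat\varphi_uv)^2-\frac{|v|^2}N\Big)\ge0 .$$
Taking $v=0$ gives $\pi(\hat\varphi)=0$. By scaling, the linear part vanishes and the quadratic part is nonnegative on all of $L^\infty$.

By the Yosida–Hewitt theorem [15], $\pi=\nu\,dt+\mu$ with $\nu,\mu\ge0$ and $\nu\in L^1$, and there are sets $A_j$ of measure tending to zero with $\mu(1-\mathbf 1_{A_j})=0$. Test the linear and quadratic parts with $v\mathbf 1_{A_j}$ and with $v(1-\mathbf 1_{A_j})$, and let $j\to\infty$. The first choice gives the conditions on $\mu$ in (2) and (3). The second gives $\hat{\mathcal H}_u=0$ and $\Omega_N(t;0,v)\ge N^{-1}(1+\nu)|v|^2$ a.e. □

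**Lemma 9.** *Let $q=1$. Under (N), (G1) implies (G2). Under (R), (G0) implies (G1).*

**Proof.** Let (G1) hold for relaxed processes of size at most $\epsilon_0$. Shrink $\epsilon_0$ so that $|\varphi_{uu}-\hat\varphi_{uu}|\le\kappa/2$ within distance $2\epsilon_0$ of $(\hat x,\hat u)$. Put $\kappa_1=\min\{\kappa,\kappa\epsilon_0/16\}$.

Suppose that a violating sequence exists. Omitting $k$, write $(\xi,v,\alpha)=z-\hat z$ and $D=D(z)$. Choose $\delta=\delta_k\downarrow0$ so slowly that $\rho_k=o(\delta)$ and the second order Taylor remainders between $\hat z$ and $z$ are $o(\delta)(|\xi|^2+|v|^2)$. Set
$$\theta=1-\delta,\qquad\phi(t,e)=\varphi(t,\hat x+\theta\xi,\hat u+\theta v+e).$$
Then
$$\phi(t,0)=\theta\varphi(t,x,u)+\delta\hat\varphi-\tfrac12\theta\delta\,\hat\varphi''[(\xi,v)]+o(\delta)(D+|v|^2).\tag{12}$$
Since $\varphi(t,x,u)\le\rho_k(D+|v|^2)$, we have $\phi(t,0)\le C_3\delta(D+|v|^2)$ for a constant $C_3$.

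For large $k$, we construct a random correction $\mathbf e(t)$ satisfying
$$\phi(t,\mathbf e)\le O(\delta D),\qquad|\mathbb E\mathbf e|+\mathbb E|\mathbf e|^2=O(\delta|v|^2),\qquad|\mathbf e|\le\epsilon_0/2+o(1).\tag{13}$$
At each $t$, use the first case that applies.

*Case (1):* $\hat\varphi\le-\kappa$ or $\hat\varphi_{uu}\succeq\kappa\,\mathrm{Id}$. Take $\mathbf e=0$. In the first situation, $\phi(t,0)<0$. In the second, use (12) and $\hat\varphi''[(\xi,v)]\ge\frac\kappa2|v|^2-O(D)$.

*Case (2):* $|\hat\varphi_u|\ge\kappa_1$. Take $\mathbf e=-2C_3\delta|v|^2\hat\varphi_u^*/|\hat\varphi_u|^2$. Along this correction, $\phi_e\to\hat\varphi_u$ uniformly, so $\phi$ decreases by at least $C_3\delta|v|^2$.

*Case (3):* Otherwise, (N) provides a measurable unit vector $e_0$ with $\hat\varphi_{uu}[e_0]\le-\kappa$. Put $b=\phi_e(t,0)e_0$. Then $|b|\le2\kappa_1$ and
$$\phi(t,\varsigma e_0)\le\phi(t,0)+b\varsigma-\tfrac\kappa4\varsigma^2\qquad(|\varsigma|\le\epsilon_0).$$
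Apply Lemma 3 with $c=-\kappa/4$ and $h=4C_3\delta|v|^2/\kappa$, and take $\mathbf e=\varsigma e_0$. Then $|\varsigma|\le\sqrt h+\epsilon_0/2$ and $\phi(t,\mathbf e)\le C_3\delta D$.

This proves (13). Let $\tilde z$ be the relaxed process with control $\hat u+\theta v+\mathbf e$ and parameter $\hat a+\theta\alpha$. Its size is less than $\epsilon_0$ for large $k$. For $G\in\{\Gamma,f\}$, Taylor's formula and (13) give
$$\mathbb E\,G(t,\hat x+\theta\xi,\hat u+\theta v+\mathbf e)=\theta G(t,x,u)+\delta\hat G+O(\delta)(D+|v|^2),$$
and the corresponding estimates hold for $\gamma$ and $\Psi$. By Gronwall's inequality, $\|\tilde x-\hat x-\theta\xi\|_\infty=O(\delta D)$. Hence $V_0(\tilde z)=O(\delta D)$, while $D(\tilde z)\ge D/2$ for large $k$. This contradicts (G1) and proves the first assertion.

For the second, we use Robinson's theorem [16]. It states that if $F$ is a $C^1$ map between Banach spaces, $K$ is a closed convex cone, $F(\hat p)\in K$ and $0\in\operatorname{int}(F(\hat p)+\operatorname{range}F'(\hat p)-K)$, then
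$$\operatorname{dist}(p,F^{-1}K)=O(\operatorname{dist}(F(p),K))\quad\text{near }\hat p.$$
Assumption (R) gives this hypothesis for $F(u,a)=(x(t_2)-\Psi(a),\varphi(\cdot,x,u))$ and $K=\{0\}\times L^\infty_-$. So for every process $z$ near $\hat z$ there is an admissible $\tilde z$ with $\|\tilde z-z\|=O(V_0(z))$. By (G0),
$$\rho D(\tilde z)\le I(\tilde z)-I(\hat z)\le O(V_0(z)).$$
Therefore $D(z)\le2D(\tilde z)+O(V_0(z)^2)=O(V_0(z))$, which is (G1). □

## 7. Discussion Part

The strict Legendre inequality has the weight $1+|\nu|$, so the required convexity grows with the multiplier. For one inequality, Theorem 2(b) shows that this weight is forced by stable growth. For regular control constraints, a related condition with a term proportional to the multiplier was found by Bonnans and Osmolovskii [17].

The difference between the thresholds $4$ and $9/2$ in Example 1 is an envelope effect in the sense of Kawasaki [18]. The contact time moves with the variation. The trial multipliers in (S) can follow it, whereas a fixed multiplier cannot.

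The converse concerns one inequality. With several constraints, both theorems still give sufficient conditions, but Example 3 shows that (S) and the existence of a strict Legendre pair need not be necessary. Our results therefore do not replace [2–4] for several regular constraints. Assumption (N) also excludes active pure state constraints. Example 2 shows that second order data cannot distinguish these from mixed constraints for which minimality fails.

## 8. Conclusions

We extended the sufficiency theorem of [1] to unbounded and finitely additive multipliers satisfying a weighted Legendre–Clebsch condition. We also removed its assumption on the active indices and strengthened its growth estimate. For a single mixed inequality, regular or not, condition (S) is necessary and sufficient for stable quadratic growth. Under (N) and (R), it is necessary and sufficient for ordinary quadratic growth.
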